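# Tensor Ring Recovery Through an Unknown Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the loop underlying a tensor ring can be recovered when the entries are seen only after an unknown monotone function has been applied to them. Such a function destroys the matricization ranks, and almost sure recovery becomes impossible. We prove that for $d$-th order tensor rings with independent Gaussian or Potts cores, a polynomial-time algorithm still recovers the loop with high probability from $O(d\log^3 d)$ comparisons of entries. This holds for every fixed bond dimension $r\ge2$ and all physical dimensions at least two, and the number of comparisons is optimal up to a factor $O(\log^2 d)$. The algorithm tolerates inverse polynomial adversarial errors and also recovers ratios of the untransformed entries. For Potts cores, polynomially many queries to a single level set suffice.

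## 1. Introduction

A tensor of order $d$ has exponentially many entries, and tensor networks store it as a contraction of small tensors along a graph. In the tensor ring (TR) format [17], the graph is a loop. The format is economical only if the indices are placed on the loop in a suitable order, and this order is often unknown.

Several methods look for the order or the graph. They include local search [14], dynamic programming over subsets [7], order-finding for read-once branching programs [2], and tests on copies of a tree tensor network state [5]. Closest to this work, Chen, Lu and Zhang [4] recover the loop of a generic tensor ring by comparing matricization ranks of $O(d\log d)$ four-index subtensors, provided that the physical dimension exceeds the bond dimension. All these methods use the linear structure of the tensor itself.

The last experiment of [4] leaves that setting. Following [10], it takes the free energy of a Potts model, which is a multiple of the logarithm of a tensor ring. The rank test often succeeds, but because of the logarithm it sometimes fails even without noise. A known logarithm can be undone. In this work we ask what happens when the transformation, or *link*, is unknown, as it is for an uncalibrated instrument or a score that is only monotonically related to the quantity of interest. Unknown monotone links have been studied in matrix and tensor completion [6, 12, 13], where the goal is to estimate entries. We know of no earlier result on recovering the graph of a tensor network through one.

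Only the ranking of the entries survives an arbitrary increasing link, and we show that the ranking does not determine the loop almost surely. A long random ring, however, contains the means to calibrate the link. Distant indices act almost multiplicatively on the entries, so $O(\log d)$ of them can serve as a set of weights against which other changes are measured. This determines the tensor up to a scalar and an entrywise power. Low rank then identifies the power, and after that the order. The resulting algorithm needs only $O(d\log^3d)$ comparisons and works already for binary indices.

Four of our tools are borrowed. The calibration is a finite version of the standard sequences of additive conjoint measurement [11]. Its resolution comes from Lueker's theorem on random subset sums [15]. Its low cost comes from the inference dimension method of Kane, Lovett, Moran and Zhang [8, 9]. Nearby indices are found by standard group testing [1].

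Section 2 formulates the problem. Section 3 presents the algorithms, and Section 4 states and proves their guarantees. Section 5 discusses limitations. The lower bounds and some deferred proofs are in the appendices.

## 2. Problem Statement

We call the indices $1,\dots,d$ *sites*. For a matrix $M$, $\sigma_j(M)$ is its $j$-th largest singular value and $\|M\|=\sigma_1(M)$. For real numbers $w_j$, we write $w(S)=\sum_{j\in S}w_j$.

### 2.1. Random tensor rings

Given a permutation $\tau\in S_d$ and matrices $\mathbf u^{[i]}(x_i)\in\mathbb R^{r\times r}$ for $1\le x_i\le n_i$, called *slices*, let
$$\mathbf T(x)=\operatorname{tr}\big(\mathbf u^{[\tau(1)]}(x_{\tau(1)})\cdots\mathbf u^{[\tau(d)]}(x_{\tau(d)})\big).$$
The *underlying loop* is the cycle $\tau(1),\dots,\tau(d)$. It determines $\tau$ up to rotation and reflection. Distances between sites are measured on this loop, and an *arc* is a set of consecutive sites.

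**Assumption 2.1.** We have $r\ge2$ and all $n_i\ge2$. The slices are independent copies of a matrix $U$ from one of two ensembles.

- **(G)** The entries of $U$ are i.i.d. $\mathcal N(0,1)$.
- **(P)** $U_{ab}=e^{-\beta J_{ab}}$, where $\beta>0$ and $J$ is symmetric with i.i.d. $\mathcal N(0,1)$ entries on and above the diagonal.

Ensemble (G) is used in [4, Section 5.1]. Ensemble (P) gives the Potts partition function of [4, Section 5.3], with the admissible couplings drawn independently at each site. The *free entries* of a slice are all its entries in (G), and those on and above the diagonal in (P).

### 2.2. Tasks and goals

An oracle returns
$$\mathbf Y(x)=g\big((1+\xi(x))\,\mathbf T(x)\big),$$
where $g$ is monotone and $\xi$ is a small relative error. Both are unknown and may depend on the slices and on $\tau$. We do not assume that $g$ is continuous, or that we know whether it increases or decreases. The free energy corresponds to $g(z)=-\beta^{-1}\log z$ on $z>0$.

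> *Given $r$ and an oracle for $\mathbf Y$, can the underlying loop be found in polynomial time for every strictly monotone link? How many comparisons of entries does this take?*

Our algorithms only query $x\in\{1,2\}^d$. For a *background* $y\in\{1,2\}^d$ and a set $X$ of sites, let $y^X$ be $y$ with the coordinates in $X$ flipped. Define
$$t^y(X)=\mathbf T(y^X)/\mathbf T(y),\qquad f^y(X)=\log|t^y(X)|.$$
Almost surely these are all finite. We write $f^y(i)$ for $f^y(\{i\})$ and omit $y$ when it is clear.

## 3. Proposed Algorithms

The target failure probability is $d^{-\gamma}$ for a fixed $\gamma\in\mathbb N_+$. The algorithms use constants $C_0,\dots,C_6\ge1$, chosen in Section 4, and the parameters
$$\gamma'=\gamma+7,\qquad \ell=\lceil C_2\log d\rceil,\qquad \varepsilon=d^{-C_5},\qquad k=\lceil C_6\log d\rceil .$$
A step that cannot be carried out returns an arbitrary value.

### 3.1. Measuring entries by comparisons

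If the sites of $S$ are far from each other and from $X$, then $f(X\cup S)\approx f(X)+\sum_{j\in S}f(j)$. Comparing $\mathbf Y(y^{X\cup S})$ with $\mathbf Y(y)$ therefore weighs $X$ against $S$.

We use seven groups of sites. Two of them calibrate the other five, and those five take readings. A target with at most two sites disturbs at most two groups, so the median of five readings is reliable.

**Algorithm 1. Estimate $f^y$ up to a common factor.**

**Input:** a background $y$, disjoint sets $G_1,\dots,G_7$ of $k$ sites each with union $G$, and targets $X$ with $1\le|X|\le2$. Put $b(x)=1$ if $\mathbf Y(x)>\mathbf Y(y)$, and $b(x)=0$ otherwise.

1. The *sign test* for a set $X$, using a site $o\notin X$, declares $X$ positive if $\mathbf Y(y^{X\cup\{o\}})-\mathbf Y(y^X)$ and $\mathbf Y(y^{\{o\}})-\mathbf Y(y)$ have the same sign, and negative otherwise. Test each site of $G$ using another site of $G$. Let $G_m^+\subset G_m$ and $G^+\subset G$ consist of the positive sites.
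2. Infer the bits $b(y^S)$ for all $S\subset G^+$ by the procedure of Lemma 4.12.
3. By linear programming, find $\hat w\in\mathbb R^{G^+}$ and $\hat\theta$ such that $b(y^S)=1$ exactly when $\hat w(S)>\hat\theta$. Rescale them by a positive number so that the median of $|\hat w_j|$ over $G_3^+\cup\dots\cup G_7^+$ is $1$.
4. For $3\le m\le7$, list the subsets of $G_m^+$ by increasing $\hat w$. Given a set $V$, use bisection to find consecutive members $S_V,S_V'$ of this list with $b(y^{V\cup S_V})=0$ and $b(y^{V\cup S'_V})=1$. Put $R_m(V)=\hat w(S_\emptyset)-\hat w(S_V)$.
5. For each target $X$ and each $3\le m\le 7$, run the sign test using a site of $G_m$. If $X$ is positive, its reading is $R_m(X)$. Otherwise take three negative sites $o_1,o_2,o_3\in G_m$ and use the reading
$$R_m(X\cup\{o_1\})-\tfrac12\big(R_m(\{o_1,o_2\})+R_m(\{o_1,o_3\})-R_m(\{o_2,o_3\})\big).$$
6. Return the majority sign $\hat s(X)$ and the median reading $\hat f^y(X)$.

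### 3.2. Recovery of the underlying loop

For disjoint sets $A,B$ of $r$ sites each, define the determinant of order $r+1$
$$D_{A|B}(\mu)=\det\Big[\operatorname{sgn}t(X\cup X')\;e^{\mu f(X\cup X')}\Big]_{X\subset A,\ X'\subset B,\ |X|,|X'|\le1}.\tag{3.1}$$
Define $\hat D_{A|B}$ in the same way from $\hat s$ and $\hat f$, with $\hat s(\emptyset)=1$ and $\hat f(\emptyset)=0$.

If $A\cup B$ lies in a short arc, we call $A,B$ *separated* when one set entirely precedes the other, and *interleaved* otherwise. Seen from a short arc, the rest of a long ring is almost a rank-one matrix. The matrix in (3.1) with $\mu=1$ is then almost of rank at most $r$ for separated sets. This typically fails for interleaved sets, and it also fails for a wrong exponent $\mu$. One determinant thus finds both the unit of measurement and the order.

**Algorithm 2. Recover the underlying loop.**

**Input:** $r$ and a background $y$.

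1. Draw disjoint $G_1,\dots,G_7$ uniformly at random. Run Algorithm 1 at $y$ on all single sites. Let $\Gamma$ be the complete graph on the sites.
2. Repeat the following $\lceil30\gamma'\ell\log d\rceil$ times.
   - Draw a uniformly random set $Q$ of $\lfloor d/(10\ell)\rfloor$ sites, and run Algorithm 1 at $y'=y^Q$ on all single sites.
   - Let $\rho_Q$ be the median over $i$ of $\hat f^y(i)/\hat f^{y'}(i)$.
   - For each $i\notin Q$ with $|\rho_Q\hat f^{y'}(i)-\hat f^y(i)|\le d^{-3C_1/2}$, delete all edges of $\Gamma$ between $i$ and $Q$.
3. With the same $\hat w$ as in Step 1, compute $\hat s$ and $\hat f^y$ on all pairs at distance at most $3$ in $\Gamma$. Abort if there are more than $3\ell d$ such pairs.
4. Over a grid of mesh at most $\varepsilon$ in $\{\nu:1/C_0\le|\nu|\le C_0\}$, find a minimizer $\hat\nu$ of
$$\Psi(\nu)=\max_{I}\ \min_{A\sqcup B=I,\ |A|=|B|}|\hat D_{A|B}(\nu)|,$$
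where $I$ ranges over the cliques of size $2r$ in $\Gamma$. Say that $A|B$ *passes* if $|\hat D_{A|B}(\hat\nu)|<d^{-C_3}/2$.
5. Mark an edge $ij$ of $\Gamma$ if there are a neighbor $h$ of $i$, a set $A$ of $r-1$ neighbors of $i$, and a set $B$ of $r-1$ neighbors of $j$, with $A,B,\{h\},\{i\},\{j\}$ disjoint, such that both $(A\cup\{i\})|(B\cup\{h\})$ and $(A\cup\{h\})|(B\cup\{j\})$ pass.
6. Return the unmarked edges and the numbers $\hat t_i=\hat s(i)e^{\hat\nu\hat f^y(i)}$.

The *majority-vote version* makes $4\gamma+3$ independent runs. It returns the most frequent graph and the median of each $\hat t_i$.

The oracle enters only through comparisons of two entries. Algorithm 1 uses $O(\log^3d)$ comparisons for calibration and $O(\log d)$ per target. Algorithm 2 has $O(\log^2 d)$ backgrounds and $O(d\log^2d)$ targets in total, so it uses $O(d\log^3d)$ comparisons. Since $2^{7k}$ and $1/\varepsilon$ are polynomial in $d$, so is the running time, counting arithmetic operations and exponentials at unit cost.

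## 4. Analysis of the Algorithms

### 4.1. Recovery guarantees

Probabilities refer to the slices and to the random choices of the algorithm. Constants depend only on $r$, $\gamma$ and the ensemble.

**Theorem 4.1.** *Under Assumption 2.1, there are constants $C_0,\dots,C_6,K$ such that the following holds for all sufficiently large $d$, every $\tau$ and every background $y$. Let $g$ be strictly monotone and let $|\xi(x)|\le d^{-K}$ for all $x$. With probability at least $1-d^{-\gamma}$, the majority-vote version of Algorithm 2 returns the underlying loop, and $|\hat t_i/t^y(i)-1|\le d^{-\gamma}$ for all $i$.*

The link can also be removed from any prescribed ratio of entries.

**Corollary 4.2.** *In the same setting, with a larger $K$, let $x,y\in\{1,2\}^d$ be fixed. The ratio $\mathbf T(x)/\mathbf T(y)$ can be computed from comparisons in polynomial time, to relative error $d^{-\gamma}$ and with probability at least $1-d^{-\gamma}$.*

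For the Potts ensemble, strict monotonicity can be dropped. Call $\mathbf Y$ *nontrivial* if it takes no single value on more than a fraction $1-1/d$ of $\{1,2\}^d$. For example, $\mathbf Y(x)$ may be the one bit that says whether the free energy exceeds its median.

**Theorem 4.3.** *For ensemble (P), there are a constant $K$ and a polynomial-time algorithm with the following property for all sufficiently large $d$. If $g$ is monotone, not necessarily strictly, and $|\xi|\le d^{-K}$, then the probability that $\mathbf Y$ is nontrivial and the algorithm does not return the underlying loop is at most $d^{-\gamma}$.*

Appendix A shows that probability one is unattainable and that $\Omega(d\log d)$ comparisons are necessary.

In the proofs we number the sites along the loop and take $d$ large. The letters $c,C$ denote positive constants that may change from line to line. An event is *likely* if it fails with probability $O(d^{-\gamma'})$. We put $L_0=\lceil\log^2d\rceil$, so that $e^{-cL_0}$ is eventually smaller than every fixed power of $1/d$.

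### 4.2. Locality of the entries

The first two lemmas are proved in Appendix B. For a polynomial $F$, let $|F|_\infty$ be the maximum of $|F|$ when all variables range over $[-1,1]$.

**Lemma 4.4.** *Let $F\ne0$ be a polynomial in the free entries of $N$ slices, of degree at most $m$ in each variable. Let $W$ be a product of $N$ distinct slices. For $\eta>0$,*
$$\mathbb P(|F|\le\eta|F|_\infty)\le C^N\eta^{1/(4m)},\qquad \mathbb P(\|W\|\ge1/\eta)\le C^N\eta .$$

To bound $|F|_\infty$ from below, we use the fact that any unit vector can be sent to any other by a symmetric orthogonal matrix. The entries of such a matrix lie in $[-1,1]$.

**Lemma 4.5.** *(a) A product $\Pi$ of $L$ distinct slices satisfies $\sigma_2(\Pi)\le e^{-cL}\sigma_1(\Pi)$ with probability at least $1-Ce^{-cL}$.*

*(b) Let $v_\pm$ be unit vectors, nonnegative in case (P), and let $U,U'$ be independent slices. Put $t=v_-^\top U'v_+/v_-^\top Uv_+$ and $w=\log|t|$. Then $\mathbb P(t>0)$ is $1/2$ in (G) and $1$ in (P), and $w$ is independent of the sign of $t$. Moreover $\mathbb E|w|\le C$, and $w$ has a density that is at most $C$ everywhere and at least $c$ on $[-1,1]$.*

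Using (b), fix $C_0$ so that $\mathbb P(2/C_0\le|w|\le C_0/2)\ge3/4$ for all such $v_\pm$.

Let $I$ be an arc of $N$ sites. Its *buffers* are the $L$ sites before it and the $L$ sites after it. For $x\in\{1,2\}^d$, let $\Pi_-$, $W(x)$ and $\Pi_+$ be the products of the slices that $x$ selects on the first buffer, on $I$ and on the second buffer. Choose by a fixed rule a top right singular vector $v_-$ of $\Pi_-$ and a top left singular vector $v_+$ of $\Pi_+$. In case (P) take them nonnegative, as the Perron–Frobenius theorem allows. These vectors are independent of the slices in $I$. Put
$$Z(x)=v_-^\top W(x)v_+ .$$

**Lemma 4.6.** *Suppose $N\le cL$ and $N+2L+2\le d$. Let $x,x'$ be fixed and agree outside $I$. With probability at least $1-Ce^{-cL}$,*
$$\frac{\mathbf T(x')}{\mathbf T(x)}=\big(1+O(e^{-cL})\big)\frac{Z(x')}{Z(x)}.$$

*Proof.* Let $\eta=e^{-c_0L}$, where $c_0$ is the constant of Lemma 4.5(a). On the event given there, $\Pi_-/\|\Pi_-\|$ and $\Pi_+/\|\Pi_+\|$ are within $\eta$ of $z_-v_-^\top$ and $v_+z_+^\top$, for unit vectors $z_\pm$ determined by the buffers. Write the product over the remaining sites as $M=UM_0U'$, where $U$ and $U'$ are its first and last slices. Then
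$$\frac{\mathbf T(x)}{\|\Pi_-\|\|\Pi_+\|}=Z(x)\,z_+^\top Mz_-+O\big(\eta\|W(x)\|\|M\|\big).$$

As a polynomial in the slices of $I$, $Z(x)$ has $|Z(x)|_\infty\ge1$: let one slice send $v_+$ to $v_-$ and let the others be the identity. Likewise $|z_+^\top Mz_-|_\infty\ge\|M_0\|$ as a polynomial in $U,U'$. By Lemma 4.4, outside an event of probability $C^{N+2}\eta^{1/20}$,
$$|Z(x)|\ge\eta^{1/5},\quad \|W(x)\|\le\eta^{-1/5},\quad |z_+^\top Mz_-|\ge\eta^{1/5}\|M_0\|,\quad \|M\|\le\eta^{-1/5}\|M_0\|.$$
The relative error of the leading term is then $O(\eta^{1/5})$. The same holds for $x'$, with the same $\Pi_\pm$ and $M$, and we divide. The exceptional probability has the claimed form when $N/L$ is small enough. ∎

**Lemma 4.7.** *There are $C_1$ and then $C_2$ such that, for fixed backgrounds $y,y'$ and a site $i$ with $y_i=y_i'$, the following are likely.*

*(a) $d^{-C_1}\le|f^y(i)|\le C_1\log d$.*

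*(b) If $y,y'$ differ at a site within distance $2r$ of $i$, then $|f^{y'}(i)-f^y(i)|\ge d^{-C_1}$.*

*(c) If $y,y'$ agree at all sites within distance $\ell$ of $i$, then $|f^{y'}(i)-f^y(i)|\le d^{-3C_1}$.*

*Proof.* Apply Lemma 4.6 with $L=L_0$ to the arc of $4r+1$ sites centered at $i$. Up to relative error $O(e^{-cL_0})$, it gives $t^y(i)=Z_1/Z_0$ and $t^{y'}(i)=Z_1'/Z_0'$, with boundary vectors $v_\pm$ and $v'_\pm$ respectively. Condition on these vectors.

Each of $Z_0,Z_1,Z_0',Z_1'$ and $Z_1^2-Z_0^2$ has $|\cdot|_\infty\ge1$. By Lemma 4.4, it is likely that their absolute values lie in $[d^{-C},d^C]$. This proves (a).

For (b), it suffices in the same way to show that $F=(Z_1Z_0')^2-(Z_0Z_1')^2$ has $|F|_\infty\ge1$. Suppose $y,y'$ differ at a site $j>i$ of the arc; the case $j<i$ follows by transposition. Set all slices at sites other than $i,j$ to the identity, and choose a unit vector $a\perp v_-'$. At $j$, let the slice selected by $y$ send $v_+$ to $a$, and let the other slice send $v_+'$ to $v_-'$. At $i$, let the selected slice be $v'_-v_-'^\top$, and let the flipped slice send $a$ to $v_-$. Then $Z_0=0$ and $Z_1=Z_0'=1$, so $F=1$.

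For (c), apply Lemma 4.6 with $I=\{i\}$ and $L=\ell$. The two backgrounds give the same ratio of $Z$ values. Take $C_2$ so large that $cC_2\ge\gamma'+3C_1+1$. ∎

### 4.3. Identification of the order and the exponent

Fix a background $y$ and an arc with buffers of length $L_0$. For $X$ in the arc, let $\tilde t(X)=Z(y^X)/Z(y)$, and define $\tilde D_{A|B}$ by (3.1) with $\tilde t$ in place of $t$. If $A,B$ are separated, the matrix $[Z(y^{X\cup X'})]$ factors through the bond between them, which has dimension $r$. Hence
$$\tilde D_{A|B}(1)=0\quad\text{for separated }A,B.\tag{4.1}$$
The next lemma supplies the examples that prove the other determinants nonzero.

**Lemma 4.8.** *Let the arc be $\{1,\dots,2r\}$, and let $v_\pm$ be any unit vectors. For all sufficiently small vectors $p_i,q_i\in\mathbb R^{r-1}$, there are symmetric slices with positive entries such that $Z(y)\ne0$ and*
$$\tilde t(i)=1,\qquad \tilde t(\{i,j\})=1+p_i^\top q_j\quad(i<j).$$

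*Proof.* Let $U_i$ be the slices selected by $y$, and put
$$\Pi_i=U_1\cdots U_i,\qquad \alpha_i=\Pi_{i-1}^\top v_-,\qquad \omega_i=U_{i+1}\cdots U_{2r}v_+ .$$
We require that each $U_i$ be invertible, that $Z(y)\ne0$, and that $\alpha_i,\omega_i$ be linearly independent for each $i$. Each requirement is Zariski open. Each holds for some symmetric matrices, with all but one equal to the identity. So they hold together for some symmetric matrices with positive entries.

Let $v=\Pi_{2r}v_+/Z(y)$, so that $v_-^\top v=1$. The pairing between $v^\perp$ and $v_-^\perp$ is nondegenerate. Using dual bases, we may therefore regard $p_i$ as an element of $v^\perp$ and $q_i$ as an element of $v_-^\perp$. Choose a symmetric $E_i$, linear in $(p_i,q_i)$, with
$$E_i\alpha_i=\Pi_i^\top p_i,\qquad E_i\omega_i=Z(y)\,\Pi_{i-1}^{-1}q_i .$$
This is possible because $\alpha_i,\omega_i$ are independent and both equations prescribe $\omega_i^\top E_i\alpha_i=0$.

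Let the flipped slice be $U_i+E_i$, which has positive entries for small $p_i,q_i$. The matrix $M_i=\Pi_{i-1}(U_i+E_i)\Pi_i^{-1}$ satisfies $v_-^\top M_i=(v_-+p_i)^\top$ and $M_iv=v+q_i$. The claim follows from $\tilde t(i)=v_-^\top M_iv$ and $\tilde t(\{i,j\})=v_-^\top M_iM_jv$. ∎

For these slices, subtracting the row $X=\emptyset$ from the other rows gives, up to sign,
$$\tilde D_{A|B}(\mu)=\det\big[\phi(c_{ab})\big]_{a\in A,\,b\in B},\qquad \phi(z)=(1+z)^\mu-1,\qquad c_{ab}=p_{\min(a,b)}^\top q_{\max(a,b)} .$$
We evaluate this at two points, each depending on a small $z>0$.

*Interleaved sets.* Match $A$ with $B$, using the pairs $(\min A,\max B)$ and $(\max A,\min B)$ among others. Some pairs have their $A$ site first and some have their $B$ site first, so there are at most $r-1$ pairs of each kind. In the $s$-th pair of either kind, give the earlier site $(p,q)=(\sqrt z\,e_s,0)$ and the later site $(p,q)=(0,\sqrt z\,e_s)$. Then $[c_{ab}]$ is $z$ times a permutation matrix, and
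$$\tilde D_{A|B}(\mu)=\pm\phi(z)^r.\tag{4.2}$$

*Separated sets.* Now $[c_{ab}]$ can be any small matrix of rank at most $r-1$. Take $z$ times the direct sum of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and the identity of order $r-2$. Then
$$\tilde D_{A|B}(\mu)=\pm\phi(z)^{r-2}\big(\phi(z)-\phi(-z)\big)\big((1+z)^\mu+(1-z)^\mu-2\big).\tag{4.3}$$
The first two factors are nonzero for $\mu\ne0$. The last is strictly convex in $\mu$, so its only zeros are the simple zeros $0$ and $1$.

**Lemma 4.9.** *There is $C_3$ such that the following is likely for fixed $A,B$ in an arc of at most $3\ell+1$ sites. If $A,B$ are separated, then $|D_{A|B}(1)|\le e^{-cL_0}$. If they are interleaved, then $|D_{A|B}(1)|\ge d^{-C_3}$.*

*Proof.* By Lemma 4.7(a), applied to one flip at a time, the entries in (3.1) at $\mu=1$ are likely bounded by $d^{2C_1}$. Lemma 4.6 then gives $|D_{A|B}(1)-\tilde D_{A|B}(1)|\le e^{-cL_0}$. The separated case follows from (4.1).

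In the interleaved case, consider the polynomial $F=Z(y)^{r+1}\tilde D_{A|B}(1)$. It involves $O(\log d)$ slices and has degree at most $r+1$ in each variable. Setting the slices outside $A\cup B$ to the identity leaves, for given $v_\pm$, one of finitely many polynomials on $2r$ sites. By (4.2), each is nonzero for all unit $v_\pm$. Compactness gives $|F|_\infty\ge c$.

The factor $C^N$ in Lemma 4.4 is polynomial in $d$. It is therefore likely that $|F|\ge d^{-C}$ and $|Z(y)|\le d^C$, which proves the claim. ∎

**Lemma 4.10.** *The following is likely. For every $\mu$ with $C_0^{-2}\le|\mu|\le C_0^2$, there is an arc $I$ of $2r$ sites such that*
$$|D_{A|B}(\mu)|\ge c|\mu-1|-e^{-cL_0}$$
*for all partitions $I=A\sqcup B$ with $|A|=|B|$.*

*Proof.* Consider one arc. Let $\Phi_{A|B}(\mu)=\tilde D_{A|B}(\mu)$ for interleaved sets and $\Phi_{A|B}(\mu)=\tilde D_{A|B}(\mu)/(\mu-1)$ for separated sets. We work on the open set where $Z(y)\ne0$ and all $\tilde t(X)$ with $|X|\le2$ lie in $(1/2,2)$. By (4.1), the functions $\Phi_{A|B}$ are jointly analytic there in $\mu$, $v_\pm$ and the slices.

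Fix $\mu_0\ne0$ and unit vectors $v_\pm$. For the slices of Lemma 4.8, each $\Phi_{A|B}(\mu_0)$ is an analytic function of $(p_i,q_i)_i$ on a small ball. By (4.2) and (4.3), none is identically zero. Hence there are slices, in the support of either ensemble, at which all of them are nonzero. By continuity, all $|\Phi_{A|B}|$ stay bounded below on a product of neighborhoods of $\mu_0$, of $v_\pm$ and of these slices.

Cover the compact set of pairs $v_\pm$ by finitely many such neighborhoods, and recall that $v_\pm$ are independent of the slices in the arc. We obtain a neighborhood of $\mu_0$ and an event of probability at least $c$ on which all $|\Phi_{A|B}|\ge c$ throughout that neighborhood, and all the $\tilde t(X)$ lie in $(1/2,2)$. The neighborhood and $c$ do not depend on $d$. Finitely many of these neighborhoods cover the range of $\mu$.

There are $\lfloor d/(2r+2L_0)\rfloor$ arcs that are disjoint together with their buffers, and they are independent. So it is likely that each of the finitely many events occurs for some arc. On that arc $|\tilde D_{A|B}(\mu)|\ge c|\mu-1|$. Lemma 4.6, applied to all the arcs, transfers this bound to $D_{A|B}$. ∎

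### 4.4. Accuracy of the measurements

We need three facts about subset sums.

**Theorem 4.11** (Lueker [15]). *There is an absolute constant $C$ with the following property. If $0<\eta<1/2$, $N\ge C\log(1/\eta)$ and $w_1,\dots,w_N$ are i.i.d. uniform on $[-1,1]$, then with probability at least $1-\eta$ every point of $[-1/2,1/2]$ is within $\eta$ of some $w(S)$.*

The second fact is due to [8, 9]. Appendix B proves it in the form used here.

**Lemma 4.12.** *Let $N=O(\log d)$, and let $w\in\mathbb R^N$ have distinct subset sums. A randomized procedure, running in time polynomial in $d$ and making $O(\log^3 d)$ comparisons between subset sums, finds the signs of all $w(S)$ with probability at least $1-d^{-\gamma'}$.*

The third fact says that one threshold on two sufficiently rich sets of weights determines all remaining weights up to scale.

**Lemma 4.13.** *Let $w,\hat w$ be real weights on a finite disjoint union $\mathcal A\sqcup\mathcal B\sqcup\mathcal C$, with $w(S)>\theta\iff\hat w(S)>\hat\theta$ for all $S$. Suppose that $0<3\delta\le H$, that $|\theta|\le H$, and that $2\delta<|w_j|\le H$ for $j\in\mathcal C$. Suppose also that every open interval of length $\delta$ in $[-4H,4H]$ contains a $w$-subset sum of $\mathcal A$ and one of $\mathcal B$. Then there is $\kappa>0$ with $|\hat w_j-\kappa w_j|\le2\kappa\delta$ for all $j\in\mathcal C$.*

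*Proof.* Put $a_j=|w_j|$ and $\hat a_j=\operatorname{sgn}(w_j)\hat w_j$. Fix $i,j\in\mathcal C$, possibly equal. We construct a walk, starting from $\emptyset$, on the sets $S\subset\mathcal A$ with $-H-2\delta\le w(S)\le H$.

If $w(S)\le0$, make an up step: take $\{V,V'\}=\{\emptyset,\{i\}\}$ with $w(V)-w(V')=a_i$. Otherwise make a down step: take $\{V,V'\}=\{\emptyset,\{j\}\}$ with $w(V)-w(V')=-a_j$. In either case choose $S''\subset\mathcal B$ and then $S'\subset\mathcal A$ such that
$$\theta-\delta<w(S'\cup S''\cup V')<\theta<w(S\cup S''\cup V)<\theta+\delta ,$$
and move to $S'$. The intervals needed lie in $[-4H,4H]$. We get
$$0<w(S)-w(S')+w(V)-w(V')<2\delta,\qquad 0<\hat w(S)-\hat w(S')+\hat w(V)-\hat w(V').$$
The first pair of inequalities keeps $w(S')$ in the allowed range.

The walk eventually closes a cycle, with $N_+$ up steps and $N_-$ down steps. Summing over the cycle gives
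$$0<N_+a_i-N_-a_j<2\delta(N_++N_-),\qquad 0<N_+\hat a_i-N_-\hat a_j .$$
For $i=j$, this shows $N_+>N_-$ and hence $\hat a_i>0$. For general $i,j$, it shows $N_+>0$ and
$$\frac{\hat a_i}{\hat a_j}>\frac{N_-}{N_+}>\frac{a_i-2\delta}{a_j+2\delta}.$$
Thus $\kappa=\max_j\hat a_j/(a_j+2\delta)$ satisfies $\kappa(a_i-2\delta)\le\hat a_i\le\kappa(a_i+2\delta)$ for all $i$. ∎

Call $G$ *spread* if its sites are at pairwise distance more than $2L_0$.

**Proposition 4.14.** *For every $C_5\ge3C_1+\gamma'$, there are $C_6$ and $K$ such that the following holds. Fix $y$ and a spread $G$, let $g$ be strictly monotone, and let $|\xi|\le d^{-K}$. With probability $1-O(d^{2-\gamma'})$, there is $\lambda_y$ with $1/C_0\le|\lambda_y|\le C_0$ such that, for every possible target $X$, Algorithm 1 returns*
$$\hat s(X)=\operatorname{sgn}t^y(X),\qquad|\hat f^y(X)-\lambda_yf^y(X)|\le\varepsilon .$$

*Proof.* Put $\delta=\varepsilon/d$, $\delta_0=3^{-7k}d^{-\gamma'}$ and $H=3C_1\log d+2$. For $j\in G$, let $t_j=Z(y^{\{j\}})/Z(y)$ be the ratio for the arc $\{j\}$ with buffers of length $L_0$, and let $w_j=\log|t_j|$. Since $G$ is spread, the $t_j$ are i.i.d. They have the properties in Lemma 4.5(b).

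*Step 1: the good event.* For $C_6$ large, the following hold with probability $1-O(d^{2-\gamma'})$.

**(i)** If $|X|\le2$ and $S\subset G$ is at distance more than $L_0$ from $X$, then
$$t(X\cup S)=\big(1+O(ke^{-cL_0})\big)\,t(X)\prod_{j\in S}t_j .$$
To see this, flip the sites of $S$ one at a time and apply Lemma 4.6. Only polynomially many applications are needed.

**(ii)** We have $|f(X)|\le2C_1\log d$ for $|X|\le2$, and $2\delta<|w_j|\le C_1\log d+1$ for $j\in G$. This follows from Lemma 4.7(a) and (i).

**(iii)** The sums $w(S)$ for different $S\subset G$ differ by at least $\delta_0$. Indeed, there are fewer than $3^{7k}$ differences, and each has bounded density.

**(iv)** For every $m$, each open interval of length $\delta$ in $[-4H,4H]$ contains $w(S)$ for some $S\subset G_m$ on which all $t_j>0$. By Lemma 4.5(b), the law of $t_j$ is a mixture with a component of constant weight in which $t_j>0$ and $w_j$ is uniform on $[-1,1]$. By the Chernoff bound, at least $ck$ sites of $G_m$ belong to this component. Apply Theorem 4.11 to half of them, with $\eta=\delta/4$. By the Chernoff bound again, the other half contains at least $8H$ weights in each of $[1/2,1]$ and $[-1,-1/2]$. Their partial sums come within $1/2$ of every point of $[-4H,4H]$.

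**(v)** The median of $|w_j|$ over the sites of $G_3\cup\dots\cup G_7$ with $t_j>0$ lies in $[2/C_0,C_0/2]$. In case (G), every $G_m$ has three sites with $t_j<0$. Both statements follow from the Chernoff bound.

Choose $K$ with $d^{-K}\le\min(\delta,\delta_0)/d$. The error in (i) and the error $\xi$ are then both $o(\min(\delta,\delta_0))$.

*Step 2: signs.* Let $o\in G$ be at distance more than $L_0$ from $X$. By (i) and (ii), the sign of $\mathbf Y(y^{X\cup\{o\}})-\mathbf Y(y^X)$ is the sign of $\mathbf T(y^X)(t_o-1)$ times the direction of $g$. The sign test therefore returns the sign of $t(X)$. In particular $G^+=\{j\in G:t_j>0\}$.

*Step 3: calibration.* There are $\varsigma\in\{\pm1\}$ and $\theta$ with $|\theta|\le H-1$ such that, whenever $t(V)>0$,
$$b(y^V)=\begin{cases}1&\text{if }\varsigma f(V)>\theta+2d^{-K},\\0&\text{if }\varsigma f(V)<\theta-2d^{-K}.\end{cases}\tag{4.4}$$
Here $\varsigma$ is the direction of $g$ times the sign of $\mathbf T(y)$, and $\theta=\varsigma\log(1+\xi(y))$. For the rest of the proof, replace $f,w$ by $\varsigma f,\varsigma w$.

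By (i) and (iii), the values $\mathbf Y(y^S)$ for $S\subset G^+$ are ordered exactly as the sums $w(S)$. So Lemma 4.12 finds all bits $b(y^S)$, except with probability $d^{-\gamma'}$. By (i), (iii) and (4.4), there is $\theta'$ within $\delta_0$ of $\theta$ such that $b(y^S)=1\iff w(S)>\theta'$. Hence the linear program is feasible.

Apply Lemma 4.13 to $G_1^+$, $G_2^+$ and $G_3^+\cup\dots\cup G_7^+$. It gives $\kappa>0$ such that, for $3\le m\le7$, the weights $\hat w_j$ and $w_j$ have the same sign on $G_m^+$, and
$$|\hat w(S)/\kappa-w(S)|\le2|S|\delta\le2k\delta\qquad(S\subset G_m^+).\tag{4.5}$$
The normalization of $\hat w$ and (v) give $1/C_0\le\kappa\le C_0$.

*Step 4: readings.* Suppose $G_m$ is at distance more than $L_0$ from the target $X$. Every set $V$ used in its reading, including $\emptyset$, has $t(V)>0$ and $|f(V)|\le H$. Put $z=\theta-f(V)$, so that $|z|\le2H$.

The first and last sets in the list minimize and maximize $w$. By (iv) and (4.4) they give the bits $0$ and $1$, so the bisection succeeds. By (i) and (4.4),
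$$w(S_V)\le z+\delta,\qquad w(S_V')\ge z-\delta .$$
By (iv), some $S^*\subset G_m^+$ has $z-(4k+2)\delta<w(S^*)<z-(4k+1)\delta$. By (4.5), $\hat w(S^*)<\hat w(S'_V)$, and therefore $\hat w(S^*)\le\hat w(S_V)$. Using (4.5) once more, we get $|\hat w(S_V)/\kappa-z|\le(6k+2)\delta$.

Thus $R_m(V)=\kappa f(V)+O(k\delta)$. By (i), the reading of $X$ is $\kappa f(X)+O(k\delta)$ for either sign of $t(X)$, and this error is below $\varepsilon$.

Each site of $X$ is within distance $L_0$ of at most one site of $G$. So at least three of the five signs and readings are correct. The proposition follows with $\lambda_y=\varsigma\kappa$. ∎

### 4.5. Proofs of the recovery guarantees

*Proof of Theorem 4.1.* Consider one run, and condition on a spread $G$. We assume the conclusions of Proposition 4.14 and Lemmas 4.7, 4.9 and 4.10 for all backgrounds used, all sites, and all sets $A,B$ in arcs of at most $3\ell+1$ sites. The backgrounds are independent of the slices, and there are $O(d\ell^{2r})$ such sets. So the total failure probability is $O(d^{3-\gamma'})$. Write $\lambda=\lambda_y$.

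*The graph $\Gamma$.* At most $0.3d$ sites lie within distance $\ell$ of a set $Q$. For all other sites, Lemma 4.7(a),(c) and $\varepsilon\le d^{-3C_1}$ give
$$\hat f^y(i)/\hat f^{y'}(i)=(\lambda/\lambda_{y'})\big(1+O(d^{-2C_1})\big).$$
The median $\rho_Q$ satisfies the same estimate. Hence, for every $i\notin Q$,
$$\rho_Q\hat f^{y'}(i)-\hat f^y(i)=\lambda\big(f^{y'}(i)-f^y(i)\big)+O(d^{-2C_1}\log d).$$
By Lemma 4.7(b), no edge between sites at distance at most $2r$ is deleted.

By Lemma 4.7(c), an edge $ij$ between sites at distance more than $\ell$ is deleted whenever $Q$ contains $j$ and no site within distance $\ell$ of $i$. In each round this has probability at least $0.7/(20\ell)\ge1/(30\ell)$. It therefore happens in some round, except with probability $d^{-\gamma'}$. After a union bound, $\Gamma$ contains all pairs at distance at most $2r$ and only pairs at distance at most $\ell$. In particular Step 3 does not abort, and the sites of each test in Steps 4 and 5 lie in an arc of at most $3\ell+1$ sites.

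*The exponent.* Since $|f(X)|\le2C_1\log d$ for $|X|\le2$, there is $C_4$, depending only on $r,C_0,C_1$, such that for $|\nu|\le C_0$ and $|\mu|\le C_0^2$,
$$|\hat D_{A|B}(\nu)-D_{A|B}(\nu\lambda)|\le d^{C_4}\varepsilon,\qquad|D_{A|B}(\mu)-D_{A|B}(1)|\le d^{C_4}|\mu-1|.\tag{4.6}$$
We fix $C_5=3C_1+C_3+2C_4+\gamma'$, and then take $C_6$ and $K$ from Proposition 4.14.

Every clique of size $2r$ has a separated partition. By Lemma 4.9 and (4.6), $\Psi\le Cd^{C_4}\varepsilon$ at the grid point nearest to $1/\lambda$. Every arc of $2r$ sites is a clique, so Lemma 4.10 gives $\Psi(\nu)\ge c|\nu\lambda-1|-2d^{C_4}\varepsilon$ on the whole grid. Therefore
$$|\hat\nu\lambda-1|\le Cd^{C_4}\varepsilon,\qquad|\hat D_{A|B}(\hat\nu)-D_{A|B}(1)|\le Cd^{2C_4}\varepsilon .$$
The first bound gives the stated accuracy of $\hat t_i$. The second, together with Lemma 4.9, shows that $A|B$ passes exactly when $A,B$ are separated.

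*The loop.* Suppose an edge $ij$ is marked by means of $h,A,B$. The sets $A,B$ are nonempty because $r\ge2$. If $A$ precedes $B$, the two separations give $i<h<j$ along the short arc. Otherwise they give $j<h<i$. So $i,j$ are not adjacent on the loop.

Conversely, let $ij$ be an edge of $\Gamma$ with $j>i+1$ along the short arc. It is marked by means of $h=i+1$, the $r-1$ sites just before $i$, and the $r-1$ sites just after $j$. The unmarked edges are thus exactly the edges of the loop.

*The vote.* A random $G$ fails to be spread with probability $O(k^2L_0/d)\le d^{-1/2}$, independently across runs. The probability that this happens in at least $2\gamma+2$ of the $4\gamma+3$ runs is $O(d^{-\gamma-1})$. The probability that some run has a spread $G$ and fails is $O(d^{3-\gamma'})$. Their sum is at most $d^{-\gamma}$. ∎

*Proof of Corollary 4.2.* Join $y$ to $x$ by at most $d$ single flips. Apply Theorem 4.1, with $\gamma+2$ in place of $\gamma$, at each background on this path, and multiply the estimated ratios. ∎

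*Proof of Theorem 4.3.* Draw $d^2+1$ independent uniform points of $\{1,2\}^d$. Join the first to each of the others by flipping coordinates in a fixed order. If $\mathbf Y$ is nontrivial, then with probability at least $1-e^{-d}$ it is nonconstant on one of these paths. Choose consecutive points $y,y^*$ of such a path, named so that $\mathbf Y(y)<\mathbf Y(y^*)$.

Run the majority-vote version of Algorithm 2 at $y$ with three changes.

- Skip the sign tests and declare every set positive.
- Query all bits $b(y^S)$, $S\subset G$, instead of inferring them.
- In place of Step 2 of Algorithm 2, measure all pairs, and join $i,j$ in $\Gamma$ if $|\hat f(\{i,j\})-\hat f(i)-\hat f(j)|>d^{-3C_1/2}$.

The paths contain $O(d^3)$ points, chosen independently of the slices. So, for spread $G$, the events (i)–(v) and those of Lemmas 4.7, 4.9 and 4.10 hold at all these points, except with probability $O(d^{6-\gamma'})=O(d^{-\gamma-1})$.

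The set $\{z>0:g(z)>\mathbf Y(y)\}$ is an initial or final interval of $(0,\infty)$. It contains $(1+\xi(y^*))\mathbf T(y^*)$ but not $(1+\xi(y))\mathbf T(y)$, so its endpoint lies between these numbers. By (ii), (4.4) holds with some $|\theta|\le H-1$. Apart from the sign tests and Lemma 4.12, the proof of Proposition 4.14 used the link only through (4.4). Its conclusion therefore holds.

With $y'=y^{\{j\}}$, we have $f^y(\{i,j\})-f^y(i)-f^y(j)=f^{y'}(i)-f^y(i)$. By Lemma 4.7(b),(c), $\Gamma$ again contains all pairs at distance at most $2r$ and only pairs at distance at most $\ell$. The last three parts of the proof of Theorem 4.1 apply unchanged. ∎

## 5. Conclusion and Discussions

The ranking of the entries of a long random tensor ring determines its loop with high probability, and a nearly linear number of comparisons finds it. The approximate independence of distant sites calibrates the link up to a power. A determinant of order $r+1$ then fixes both the power and the order.

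The results have limitations. They are asymptotic in $d$. The exponents in the running time and the noise tolerance depend on $r$ and $\beta$, and we have neither optimized them nor tested the algorithms numerically. The bond dimension must be known and uniform. The proofs use independence across sites, so they do not cover a Potts model in which all sites share one list of couplings. It also remains open whether $O(d\log d)$ comparisons suffice, and whether the signs of a Gaussian tensor ring alone reveal its loop.

## Appendix A. Limits of Recovery

**Proposition A.1.** *Let Assumption 2.1 hold, with $d\ge4$ and $\xi=0$.*

*(a) No algorithm, even one that sees all of $\mathbf Y$, recovers the loop almost surely for every $\tau$ and every choice of strictly increasing link.*

*(b) An algorithm that accesses $\mathbf Y$ only through $q$ comparisons of entries, and succeeds with probability at least $1/2$ for every $\tau$, has $q\ge\log_3((d-1)!/4)$.*

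*Proof.* (a) Let $\mathbf u^{[i]}(x_i)=a_i(x_i)\mathbf 1\mathbf 1^\top$, where the $a_i(x_i)$ are distinct primes. The entries $r^d\prod_ia_i(x_i)$ are distinct and do not depend on $\tau$. On a neighborhood of these slices, all permutations therefore give the same strict ranking. This neighborhood has positive probability in both ensembles. On it, let $g$ send the $j$-th smallest entry to $j$. Then $\mathbf Y$ is the same for all $\tau$, while there is more than one loop.

(b) Take $\tau$ uniform, and fix the slices and the random choices of the algorithm. There are at most $3^q$ possible outputs and $(d-1)!/2$ equally likely loops. ∎

## Appendix B. Deferred Proofs

### B.1. Proof of Lemma 4.4

A free entry $X$ has bounded density and finite mean. Hence $\mathbb E|X-\zeta|^{-1/2}\le C$ for all $\zeta\in\mathbb C$. By the Cauchy–Schwarz inequality, $Y_\zeta=1+(1+|X|)/|X-\zeta|$ satisfies $\mathbb EY_\zeta^{1/4}\le C$.

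Let $F$ be a nonzero polynomial in one variable of degree at most $m$, with roots $\zeta_j$, and let $|z|\le1$. Then $|F(z)/F(X)|\le\prod_jY_{\zeta_j}$. Hölder's inequality gives
$$\mathbb E|F(X)|^{-1/(4m)}\le C|F(z)|^{-1/(4m)}.$$
For several variables, apply this to one variable at a time, replacing each by the corresponding coordinate of a point where $|F|_\infty$ is attained. This gives $\mathbb E|F|^{-1/(4m)}\le C^{r^2N}|F|_\infty^{-1/(4m)}$.

Markov's inequality now proves the first bound. It also proves the second, since $\mathbb E\|W\|\le(\mathbb E\|U\|)^N$. ∎

### B.2. Proof of Lemma 4.5

*Ensemble (G).* By rotation invariance, as in [16], $\|\Pi e_1\|$ is distributed as a product of $L$ independent $\chi_r$ variables. Similarly, $\|\Pi e_a\wedge\Pi e_b\|$ is distributed as a product of $L$ variables $\chi_r$ and $L$ variables $\chi_{r-1}$, all independent. Moreover
$$\frac{\sigma_2(\Pi)}{\sigma_1(\Pi)}\le\frac{\sum_{a<b}\|\Pi e_a\wedge\Pi e_b\|}{\|\Pi e_1\|^2}.$$
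We have $\mathbb E\log\chi_{r-1}<\mathbb E\log\chi_r$, and both logarithms have exponential moments near zero. The Chernoff bound gives (a). In (b), $t$ is standard Cauchy, so $w$ has density $1/(\pi\cosh w)$ and is independent of the sign of $t$.

*Ensemble (P).* For a matrix $M$ with positive entries, let
$$\Delta(M)=\max_{a,a',b,b'}\log\frac{M_{ab}M_{a'b'}}{M_{ab'}M_{a'b}}.$$
Birkhoff's contraction theorem [3] states that $\Delta(UM)\le\tanh(\Delta(U)/4)\,\Delta(M)$. Hence $\mathbb E\Delta(\Pi)\le\vartheta^{L-1}\mathbb E\Delta(U)$, where $\vartheta=\mathbb E\tanh(\Delta(U)/4)<1$. The rank-one matrix $[\Pi_{a1}\Pi_{1b}/\Pi_{11}]$ agrees with $\Pi$ entrywise up to a factor $e^{\pm\Delta(\Pi)}$. So $\sigma_2(\Pi)\le\sqrt r\,(e^{\Delta(\Pi)}-1)\sigma_1(\Pi)$, and Markov's inequality gives (a).

For (b), let $\bar J$ be the average of the free entries of $J$. It is independent of $J^\circ=J-\bar J\mathbf 1\mathbf 1^\top$. Thus $w=\beta(\bar J-\bar J')+\zeta$, where the first term is a nondegenerate Gaussian and $\zeta$ is independent of it. Since $v_\pm\ge0$, we have $|\zeta|\le\beta\max_{a,b}|J^\circ_{ab}-J'^{\circ}_{ab}|$. The claimed bounds follow, uniformly in $v_\pm$. ∎

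### B.3. Proof of Lemma 4.12

Identify sets with their indicator vectors. Say that a family of sets *decides* a nonempty set $S$ if $w'(S)$ has the sign of $w(S)$ for every $w'$ that orders the family, together with $\emptyset$, as $w$ does. This can be checked by linear programming. Choose $s=O(N\log(N+1))$ with $2^s>(2s+1)^N$.

We claim that among any $2s$ nonempty sets, one is decided by the others. This is clear if a set is repeated. Otherwise $s$ of them have the same sign, say $0<w(h_1)<\dots<w(h_s)$. Put $h_0=0$ and $u_j=h_j-h_{j-1}\in\{-1,0,1\}^N$. By the pigeonhole principle, two different subfamilies of the $u_j$ have the same sum. So for some $m$ we have $u_m=\sum_{j<m}\epsilon_ju_j$ with $\epsilon_j\in\{-1,0,1\}$. Then
$$h_m=\sum_{j<m}(1+\epsilon_j)u_j$$
is a nonzero combination with nonnegative coefficients. Hence $h_1,\dots,h_{m-1}$ decide $h_m$, which proves the claim.

In each round, draw $4s-1$ independent uniform samples from the undecided sets. Sort them together with $\emptyset$, and remove every set they decide. By the claim, among $4s$ such samples fewer than $2s$ are left undecided by the others. By exchangeability, the expected number of undecided sets at least halves in each round. After $N+\lceil\gamma'\log_2d\rceil$ rounds none remain, except with probability $d^{-\gamma'}$. The total number of comparisons is $O(s\log s\cdot\log d)=O(\log^3d)$. ∎
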